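# The Price of Robustness in Sequential Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust sequential submodular maximization game of Tzoumas, Jadbabaie, and Pappas, a defender selects $\alpha$ elements at each step and loses $\beta$ of them. Often the defender cannot know whether an attacker or chance causes the losses. We ask how well one policy can do in both cases, compared in each with the optimal policy for that case. Let $k=\alpha-\beta$ and $\sigma=k/\alpha$. We determine the trade-off up to absolute constants: if a policy has ratio $\Theta(r)$ against random failures, then the best ratio it can have against worst-case failures is $\Theta(\min\{1,\sigma/r^2+1/(kr)\})$. Hence the best common ratio is $\Theta(\max\{\sigma^{1/3},k^{-1/2}\})$, even with unlimited computation. We also determine the best ratio against all mixtures of the two failure types. Its exponent oscillates with the number of failures, and the ratio is smallest, $\Theta(\alpha^{-1/4})$, at $k=\sqrt\alpha$. Finally, we show that randomization reduces the loss to a logarithm in expectation, and that over a long horizon observing the failures yields ratio $1/2-o(1)$ against every mixture at once.

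## I. Introduction

A scheduler can usually see that a component has failed, but not why:

- *Sensor scheduling:* A vehicle polls a few ground sensors and some stay silent. The cause may be fading, or a jammer that targets the most informative sensors.
- *Target tracking:* A network wakes a few nodes and some stop responding. Their batteries may be empty, or the target may have disabled them.

Tzoumas, Jadbabaie, and Pappas [1] model the adversarial case as a game, *Robust Sequential submodular Maximization* (RSM). We add one parameter to that game.

Let $V_1,\dots,V_T$ be disjoint finite sets, each with at least $\alpha$ elements. Let $f$ be a non-decreasing submodular function on their union, with $f(\emptyset)=0$. Fix $0\le\beta<\alpha$, and put
$$k=\alpha-\beta,\qquad \sigma=k/\alpha .$$
A *failure type* is an integer $b\in\{0,\dots,\beta\}$. At step $t$ the defender selects $A_t\subseteq V_t$ with $|A_t|=\alpha$. An attacker, who sees $A_t$ and the history, removes a set $B_t$ of $b$ elements. Then $\beta-b$ further elements fail uniformly at random, leaving a set $R_t$ of $k$ survivors. Write $R_{1:t}=R_1\cup\dots\cup R_t$. The value of the game is
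$$f_b^\star=\max_{A_1}\min_{B_1}\mathbb E_{R_1}\cdots\max_{A_T}\min_{B_T}\mathbb E_{R_T}\,f(R_{1:T}).\tag{1}$$
Type $\beta$ (*worst-case failures*) is RSM, and type $0$ is *random failures*.

A *policy* chooses $A_t$ from the past survivors. It knows $\alpha$ and $\beta$ but not $b$, and it is deterministic unless we say otherwise. It is *online* if at step $t$ it evaluates $f$ only on subsets of $V_1\cup\dots\cup V_t$. Its *ratio against type $b$* is its smallest expected value over type-$b$ attackers, divided by $f_b^\star$.

In the simulations of [1], the robust algorithm RAM performs about as well as the ordinary greedy algorithm when failures are random. This suggests that robustness might cost nothing, and raises our question: *can one policy be near-optimal for every failure type, and if not, how much must it lose?*

**Related work in combinatorial optimization.** Without failures, the online greedy algorithm has ratio $1/2$ [2]. For worst-case failures and $T=1$, constant ratios are proved for $\beta=o(\sqrt\alpha)$ in [3] and for $\beta=o(\alpha/\log^3\alpha)$ in [4]. Curvature-dependent ratios for all $\beta$ are proved in [5], and for all $T$ in [1]. Independent random failures admit constant ratios [6], [7]. Each of these results concerns one known failure model.

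The closest work is by Tang [8], who obtains simultaneous worst-case and average-case ratios near $1-e^{-1/2}$ under a cardinality constraint. There, an element's state is revealed before the next element is chosen, and the objective is both worst-case submodular and adaptive submodular. In RSM a whole batch is exposed at once. In particular, splitting the budget evenly between two designs does not work, since the attacker can erase either half when $\beta\ge\alpha/2$.

Simultaneous adversarial and stochastic guarantees have also been studied for online allocation [9] and bandits [10]. The term "price of robustness" is from [11].

**Related work in control.** Estimation under random losses [12] and control under denial-of-service attacks [13] treat the loss model as given. Our long-horizon policy tries models in turn and drops each one when the observed performance refutes it. That principle is familiar from switching adaptive control [14] and bandit model selection [15].

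**Contributions.** To our knowledge, the trade-off between failure types has not been studied for RSM, even for $T=1$. We prove the following, with no assumption on curvature.

- *Random versus worst-case failures:* We find the full trade-off up to absolute constants, for all $\alpha$ and $\beta$. One end of it is attained in polynomial time.
- *All failure types:* We find the best simultaneous ratio, up to constants whenever $k\ge\alpha^{\Omega(1)}$.
- *Randomization:* If guarantees need only hold in expectation over the defender's coins, the optimal loss is logarithmic in $\min\{k,\alpha/k\}$.
- *Adaptiveness:* If each step carries a vanishing share of the value, one deterministic online policy has ratio $1/2-o(1)$ against every type.

These results concern information rather than computation. The impossibility results hold for all policies, and, except in Proposition 4, our policies solve one-step problems exactly.

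**Organization of the rest of the paper.** Section II gives two algorithms, Section III the guarantees, and Section IV their consequences for sensor scheduling. Section V concludes. The proofs are in the appendices.

## II. Two Adaptive Algorithms

At step $t$, the marginal objective is
$$g_t(S)=f(R_{1:t-1}\cup S)-f(R_{1:t-1}),\qquad S\subseteq V_t .$$
When the step is fixed we write $g$ and $V$. Let $\bar g(X)$ be the average of $g$ over the subsets of $X$ of size $\min\{k,|X|\}$.

A type-$b$ attacker leaves a *pool* of $n=\alpha-b$ elements, from which the survivors are drawn. For $k\le n\le\alpha$, the one-step value of a selection and the one-step optimum are
$$U_n(A)=\min_{P\subseteq A,\ |P|=n}\bar g(P),\qquad U_n^\star=\max_{A\subseteq V,\ |A|=\alpha}U_n(A).$$
We write $U_n^\star(g_t)$ when the step matters.

### A. Intuitive description

The *density* of a set $D$ is $\lambda(D)=\min_{\emptyset\ne X\subseteq D}g(X)/|X|$, with $\lambda(\emptyset)=\infty$. We call $D$ *$\tau$-balanced* if $\lambda(D)\ge\tau$. Whatever part of such a set survives is worth at least $\tau$ per element.

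Algorithm 1 grows about $\alpha/k$ disjoint balanced sets, called *lanes*. Balance protects against an attacker, and having many lanes protects against random thinning. The use of several disjoint solutions goes back to [3], [4]. Algorithm 1 is also a subroutine in Theorems 5 and 7.

Algorithm 2 starts by assuming that failures are random, and assumes a stronger attacker only after its gains fall well short of its predictions. An optimistic guess that is never refuted is harmless, because the policy then earns about what that guess predicted.

### B. Step-by-step description

**Algorithm 1 (Balanced selection).** The input is $g$, a set $V'\subseteq V$, and a budget $1\le d\le|V'|$.

1. Create $L=\lceil d/k\rceil$ empty lanes $D_1,\dots,D_L$, and set $H_0=\emptyset$.
2. For $i=1,\dots,d$, choose $e\in V'\setminus H_{i-1}$ and $j$ to maximize $\lambda(D_j\cup\{e\})$. Call the maximum $\tau_i$. Add $e$ to $D_j$, and set $H_i=H_{i-1}\cup\{e\}$.
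3. Return the sets $H_i$ and the numbers $\theta_i=2k\tau_i$.

As a policy, it runs on $(g_t,V_t,\alpha)$ and selects $A_t=H_\alpha$.

**Algorithm 2 (Guess and test).** The input is $\epsilon\in(0,1)$ and $\Delta>0$. Set $\hat b=0$ and $Q=0$. At each step $t$:

1. Select $A_t$ attaining $u_t=U^\star_{\alpha-\hat b}(g_t)$.
2. Observe $R_t$, and add $(1-\epsilon)u_t-g_t(R_t)$ to $Q$.
3. If $Q>\Delta$, increase $\hat b$ by one and reset $Q$ to $0$.

When $\hat b=\beta$ we always have $g_t(R_t)\ge u_t$, so $\hat b$ never exceeds $\beta$.

### C. Running time

**Proposition 1.** *At step $t$, Algorithm 1 needs $O(\alpha^2|V_t|)$ submodular minimizations, each over at most $\alpha$ elements. It therefore runs in polynomial time.*

## III. Suboptimality Guarantees

Each positive statement below holds for every instance and horizon. The negative statements in Theorems 2, 5, and 7 use $T=1$, and extend to any $T$ by adding worthless steps.

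### A. Random versus worst-case failures

For $r\in(0,1]$, define
$$\psi(r)=\min\Big\{1,\ \max\Big\{\frac{\sigma}{r^2},\frac1{kr}\Big\}\Big\}.$$

**Theorem 2 (Trade-off).** *Fix any $\alpha$, $\beta$, and $r\in(0,1]$.*

*(a) There is an online policy with ratio at least $r/5$ against random failures and at least $\psi(r)/9$ against worst-case failures.*

*(b) There is an instance on which every policy with ratio at least $r$ against random failures has ratio at most $20\,\psi(r)$ against worst-case failures.*

Thus, if a policy must have a constant ratio for RSM, the best ratio it can guarantee against random failures is $\Theta(\max\{\sqrt\sigma,1/k\})$. Balancing the two requirements gives a cube root.

**Corollary 3 (Best common ratio).** *Let $\rho_2=\max\{\sigma^{1/3},k^{-1/2}\}$. The best ratio that can be guaranteed against both failure types lies between $\rho_2/9$ and $5\rho_2$. Moreover, $\rho_2\ge\alpha^{-1/5}$, with equality at $k=\alpha^{2/5}$.*

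**Proposition 4 (Polynomial time).** *Algorithm 1 has ratio at least $\frac16\max\{1-b/\alpha,\,1/k\}$ against every type $b$.*

So Algorithm 1 has ratio $1/6$ against random failures and $\psi(1)/6$ against worst-case failures. By Theorem 2(b), no policy with the first guarantee improves the second by more than a constant factor, whatever its running time.

### B. All failure types

Assume $2\le k<\alpha$; in the other cases Proposition 4 gives ratio $1/6$ against every type. Put $\ell=\lceil\log_k\alpha\rceil$ and
$$\rho=\min_{j\ge1}\ \max\{\sigma,k^{-j}\}^{1/(j+1)}=\min\big\{\sigma^{1/\ell},\ k^{-(\ell-2)/(\ell-1)}\big\},\tag{2}$$
where $j$ ranges over integers. The two expressions agree because $k^{-j}\le\sigma$ exactly when $j\ge\ell-1$. In particular, the minimum is attained at some $j\le\ell-1$.

**Theorem 5 (Best simultaneous ratio).**

*(a) There is an online policy with ratio at least $\rho/(16\ell^2)$ against every type.*

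*(b) There is an instance on which every policy has ratio at most $9\ell\rho$ against some type.*

**Remark 6 (Dependence on the number of failures).** For $k\ge\sqrt\alpha$, the best ratio is $\Theta(\sqrt\sigma)$. More generally, let $k=\alpha^\gamma$ with $\gamma\in(0,1)$ fixed. Then $\ell$ is constant, and the best ratio is $\Theta(\alpha^{-x})$ with $x$ given by (2). This exponent has a local maximum at each of $\gamma=1/2,1/3,1/4,\dots$, the largest being $x=1/4$. The table compares it with the exponent in Corollary 3.

| $\gamma$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| $x$, random and worst-case only | $1/8$ | $1/6$ | $1/5$ | $1/6$ | $1/12$ |
| $x$, all types | $3/16$ | $2/9$ | $1/5$ | $1/4$ | $1/8$ |

Covering the intermediate types can therefore cost a polynomial factor more than covering the two extremes.

### C. Randomized policies

A coin toss between two optimal policies has expected ratio $1/2$ against both extremes, but half of the time it gives no worst-case guarantee. If that guarantee must hold for every outcome of the coins, Theorem 2(b) still applies, since some outcome has ratio at least $r$ against random failures.

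Suppose instead that we average over the defender's coins, while the attacker still sees $A_t$.

**Theorem 7 (Randomization).** *Let $\Lambda=\min\{k,\alpha/k\}$. There is a randomized online policy with ratio at least $1/(2\log_2\Lambda+11)$ against every type. If $\Lambda\ge4$, there is an instance on which every randomized policy has ratio at most $22/\lfloor\log_4\Lambda\rfloor$ against some type.*

### D. Long horizons

Let $G>0$ satisfy $f(S)\le G$ whenever $S\subseteq V_t$ for some $t$ and $|S|\le k$.

**Theorem 8 (Adapting to the type).** *Let $\delta\in(0,1)$, and run Algorithm 2 with $\Delta=G\ln(1/\delta)/(2\epsilon)$. For every $b$ and every type-$b$ attacker,*
$$f(R_{1:T})\ \ge\ \frac{1-\epsilon}{2}\,f_b^\star-\frac{b+1}{2}\,(G+\Delta)\tag{3}$$
*with probability at least $1-\delta$, and with certainty if $b=\beta$. No deterministic online policy guarantees a ratio above $1/2$, even if it is told that $b=\beta$ and $G/f_\beta^\star$ is arbitrarily small.*

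## IV. Applications

### A. Sensor scheduling in one step

Our hard instances partition the elements into groups with weights $w_j>0$, and $g(S)$ is the total weight of the groups that $S$ meets. They are limits of the log-determinant objective of [1].

To see this, give group $j$ an independent Gaussian state coordinate of variance $s^{w_j}$. Let each element of the group measure that coordinate with independent unit Gaussian noise. If $S$ contains $c_j$ elements of group $j$, it reduces the log-determinant of the error covariance by $\sum_j\log(1+c_js^{w_j})$. Divided by $\log s$, this tends to $g(S)$ as $s\to\infty$. The negative results in Theorems 2, 5, and 7 therefore hold for this objective, with arbitrarily small changes in the constants.

RAM itself can be far from optimal against random failures. Take one group of weight $2$ with $\beta$ elements, and $\alpha$ singleton groups of weight $1$. RAM selects the $\beta$ individually best elements, which here are duplicates, and $k$ singletons. Its expected value is at most $2+k\sigma$, while $f_0^\star\ge k$. Its ratio is thus at most $\sigma+2/k$, whereas that of Algorithm 1 is at least $1/6$.

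### B. Navigation over a long horizon

Consider the double integrator of [1], with positive definite process noise and a fixed collection of nonzero sensors. Let $f$ be the reduction in the log-determinant of the batch error covariance.

The state covariance grows polynomially in time, so $G=O(\log T)$. Process noise makes every step contribute at least a positive constant, so $f_b^\star=\Omega(T)$. With $\epsilon=T^{-1/2}$ and $\delta$ fixed, (3) becomes
$$f(R_{1:T})\ge\Big(\tfrac12-O\big(\tfrac{\log T}{\sqrt T}\big)\Big)f_b^\star\quad\text{for every type } b.$$

## V. Conclusion

Not knowing the cause of failures costs only a constant factor when a constant fraction, or a constant number, of the selected elements survives. Between these regimes it can cost a polynomial factor, which we determined. Randomization reduces the cost to a logarithm in expectation, and observing the failures over a long horizon reduces it to a constant.

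Two questions remain open: the exact dependence on $\ell$ in Theorem 5, which matters only when $k=\alpha^{o(1)}$, and whether the factor $b+1$ in (3) is necessary.

## Appendix A: Preliminary lemmas

Write $g(X\mid Y)=g(X\cup Y)-g(Y)$. We use throughout that $g$ is non-decreasing and subadditive.

**Lemma 9.** *(i) If $X$ and $Y$ are disjoint, then $\bar g(X\cup Y)\le\bar g(X)+\bar g(Y)$.*

*(ii) If $X\subseteq P$ and $|P|\ge k$, then $\bar g(P)\ge\frac{|X|}{|P|}\bar g(X)$.*

*(iii) $U_n(A)$ is non-decreasing in $n$.*

*Proof.* Let $X\neq\emptyset$, and let $\phi(i)$ be the average of $g$ over the $i$-subsets of $X$. Its increments are the expected marginal gains along a random ordering of $X$. Hence $\phi$ is non-decreasing and concave, with $\phi(0)=0$.

Let $R$ be a uniform subset of fixed size at most $k$ of a superset of $X$. Put $I=|R\cap X|$ and $h=\min\{k,|X|\}$, so $I\le h$. Then $\mathbb E g(R\cap X)=\mathbb E\phi(I)$, which gives
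$$\frac{\mathbb E I}{h}\,\bar g(X)\le\mathbb E g(R\cap X)\le\bar g(X).$$
The right inequality and subadditivity give (i). The left inequality, with $\mathbb EI=k|X|/|P|$, gives (ii). For (iii), note that $\bar g(P)$ is the average of $\bar g$ over the $n$-subsets of $P$ whenever $k\le n\le|P|$. ∎

The next lemma adapts the greedy analysis of [2].

**Lemma 10.** *Let $n=\alpha-b$. Every sequence $R_1,\dots,R_T$ satisfies*
$$f_b^\star\le f(R_{1:T})+\sum_{t}U_n^\star(g_t).\tag{4}$$
*If a policy ensures $U_n(A_t)\ge U_n^\star(g_t)/c$ after every history, possibly in expectation over fresh coins, then its ratio against type $b$ is at least $1/(c+1)$.*

*Proof.* Fix the sequence, and hence the functions $g_t$. In a separate play of (1), let the attacker always leave a pool minimizing $\bar g_t$. Against any defender, the survivors $O_t$ of that play satisfy $\mathbb E g_t(O_t)\le U_n^\star(g_t)$. Also,
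$$f(O_{1:T})\le f(R_{1:T})+\sum_t f(O_t\mid R_{1:T})\le f(R_{1:T})+\sum_t g_t(O_t).$$
This proves (4).

For the stated policy and any type-$b$ attacker, $\mathbb E U_n^\star(g_t)\le c\,\mathbb E g_t(R_t)$. Take expectations in (4) and use $\sum_tg_t(R_t)=f(R_{1:T})$. ∎

Define $\operatorname{out}(A)=\max\{g(S):S\subseteq V\setminus A,\ |S|\le k\}$.

**Lemma 11.** *If $|A|=\alpha$, then $U_n^\star\le U_n(A)+\operatorname{out}(A)$ for all $n$.*

*Proof.* Let $A'$ attain $U_n^\star$, and let $\pi:A\to A'$ be a bijection fixing each element of $A\cap A'$. For a $k$-subset $R$ of $A$, the set $\pi(R)\setminus R$ lies outside $A$. Hence $g(\pi(R))\le g(R)+\operatorname{out}(A)$. Average over the $k$-subsets of a pool attaining $U_n(A)$. ∎

The following is a standard polymatroid argument [16].

**Lemma 12.** *Let $\tau>0$, let $D$ be $\tau$-balanced, and suppose $D\cup\{e\}$ is not $\tau$-balanced for any $e\in S$. Then $g(S)\le\tau(|D|+|S|)$.*

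*Proof.* For $Y\subseteq S$, let $h(Y)=\min_{X\subseteq D}[g(Y\cup X)-\tau|X|]$. Taking unions and intersections of minimizers shows that $h$ is submodular. Balance gives $h(\emptyset)=0$. A subset of $D\cup\{e\}$ that violates balance must contain $e$, so $h(\{e\})<\tau$. Therefore
$$g(S)-\tau|D|\le h(S)\le\sum_{e\in S}h(\{e\})\le\tau|S|.\qquad∎$$

Put $p(x,m)=\max\{1/k,\min\{1,x/m\}\}$. We say that a set $C$ has *profile* $(a,m)$ if
$$\bar g(X)\ge\tfrac a4\,p(|X|,m)\quad\text{for every nonempty }X\subseteq C.$$
Subsets of $C$ inherit its profile.

**Lemma 13.** *For each $i=1,\dots,d$, the output of Algorithm 1 satisfies:*

*(i) $H_i$ has profile $(\theta_i,\max\{d,k\})$.*

*(ii) $g(S)\le\theta_i$ for every $S\subseteq V'\setminus H_{i-1}$ with $|S|\le k$.*

*Proof.* Density cannot increase when a set grows. So $\tau_1\ge\dots\ge\tau_d$, and after iteration $i$ all lanes are $\tau_i$-balanced.

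(i) Let $X\subseteq H_i$ have size $x\ge1$, and put $m=\max\{d,k\}$. Every element of $X$ has value at least $\tau_i$, so $\bar g(X)\ge\theta_i/(2k)$. It remains to show $\bar g(X)\ge\tau_ixk/(2m)$.

If $x\le k$, this holds because some lane contains at least $x/L$ elements of $X$, and $L\le2m/k$. If $x>k$, every $k$-subset $R$ of $X$ satisfies
$$\tau_ix\le\sum_jg(X\cap D_j)\le L\,g(R)+\sum_{e\in X\setminus R}g(\{e\}\mid R).$$
Average over $R$, with $\phi$ as in Lemma 9. Concavity gives $\phi(k+1)-\phi(k)\le\phi(k)/k$. Hence
$$\tau_ix\le\Big(L+\frac{x-k}{k}\Big)\bar g(X)\le\frac{2d}{k}\,\bar g(X).$$

(ii) Put $\tau_0=\infty$. If $\tau_i=\tau_{i-1}$, the claim follows from the one for $i-1$. Otherwise take $\tau\in(\tau_i,\tau_{i-1})$. Before iteration $i$, some lane has fewer than $k$ elements. It is $\tau$-balanced, and adding any unused element destroys this. Lemma 12 gives $g(S)\le2k\tau$. Let $\tau\downarrow\tau_i$. ∎

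Our hard instances are disjoint unions of *classes*. A class with parameters $(a,q)$, where $a>0$ and $\sigma\le q\le1$, has $\alpha$ elements. They are split into at most $\lceil k/q\rceil$ groups, each of size at most $\mu=\lceil q\alpha/k\rceil$ and weight $a/k$. The value $g(S)$ is the total weight of the groups that $S$ meets.

**Lemma 14.** *Suppose an instance contains a class $(a,q)$.*

*(i) $U_n^\star\ge a/(1+q\alpha/n)$.*

*(ii) If $A$ contains $x\ge n$ elements of the class, then $U_n(A)\le\min\big\{a,\ \frac ak\big(1+\lceil k/q\rceil\frac nx\big)\big\}$.*

*Proof.* (i) Select the whole class and fix any pool. Let $c_j$ count the survivors in group $j$. Counting pairs in the same group gives
$$\mathbb E\sum_jc_j^2\le k+k(k-1)\frac{\mu-1}{n-1}\le k\Big(1+\frac{q\alpha}n\Big),$$
where the pair term is absent if $k=1$. By Cauchy–Schwarz, the survivors meet at least $k^2/\sum_jc_j^2$ groups. Apply Jensen's inequality.

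(ii) Suppose the class has $N$ groups. The $\lceil Nn/x\rceil$ groups holding the most elements of $A$ hold at least $n$ of them. Choose the pool inside these groups. The survivors then meet at most $\min\{k,\lceil Nn/x\rceil\}$ groups. ∎

## Appendix B: Proofs of Propositions 1 and 4

*Proof of Proposition 1.* Only one lane changes per iteration, so $O(\alpha|V_t|)$ densities are needed. Each density $\lambda(D)$ is found by the discrete Newton method. Start with $X=D$, set $\tau=g(X)/|X|$, and minimize $g(Y)-\tau|Y|$ over $Y\subseteq D$. If the minimum is zero, then $\lambda(D)=\tau$. Otherwise replace $X$ by a minimizer and repeat.

Both $\tau$ and $|X|$ strictly decrease, so at most $|D|$ minimizations occur. A submodular function can be minimized in strongly polynomial time from a value oracle [17]. ∎

*Proof of Proposition 4.* Let $A=H_\alpha$, $n=\alpha-b$, and $p=p(n,\alpha)$. Lemma 13 gives $\operatorname{out}(A)\le\theta_\alpha\le4U_n(A)/p$. By Lemma 11, $U_n^\star\le(1+4/p)U_n(A)$. Lemma 10 then gives ratio at least $1/(2+4/p)\ge p/6$. ∎

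## Appendix C: Proofs of Theorem 2 and Corollary 3

Write $W=U_k^\star$ and $M=U_\alpha^\star$, attained by $A^{\rm w}$ and $A^{\rm r}$ respectively. We first show that any balanced set can be inserted into $A^{\rm w}$ at a controlled cost, provided the right elements make room for it.

**Lemma 15 (Insertion).** *If $D$ is $\tau$-balanced and $|D|\le\alpha$, then some $\alpha$-set $A\supseteq D$ has $U_k(A)\ge\frac12\min\{W,k\tau\}$.*

*Proof.* Let $z=|D\setminus A^{\rm w}|$ and $i=\min\{z,\lfloor k/2\rfloor\}$. The set $A^{\rm w}\setminus D$ has at least $z$ elements. Let $Z_0$ be an $i$-subset of it with the smallest value, and extend $Z_0$ to a $z$-subset $Z$ of it. Put $A=(A^{\rm w}\setminus Z)\cup D$.

Let $R$ be a $k$-subset of $A$. If $|R\cap D|>k/2$, then $g(R)\ge k\tau/2$.

Otherwise, $R$ contains at least $i$ elements of $A^{\rm w}\setminus D$, so $g(Z_0)\le g(R)$. Also, $R$ has at most $i$ elements outside $A^{\rm w}$ and is disjoint from $Z_0$. Thus $(R\cap A^{\rm w})\cup Z_0$ has at least $k$ elements, all in $A^{\rm w}$. Hence $W\le g(R)+g(Z_0)\le2g(R)$. ∎

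*Proof of Theorem 2(a).* By Lemma 10, it suffices to find $A$ with
$$U_\alpha(A)\ge rM/4,\qquad U_k(A)\ge\psi(r)W/8.\tag{5}$$
If $W\ge rM$, take $A=A^{\rm w}$ and use Lemma 9(iii). So assume $M>W/r$.

For $D\subseteq A^{\rm r}$, let $v(D)=\mathbb E g(R\cap D)$, where $R$ is a uniform $k$-subset of $A^{\rm r}$. The law of $R\cap D$ is the same for every $\alpha$-set containing $D$. Hence $U_\alpha(A)\ge v(D)$ whenever $A\supseteq D$. We give one construction for each term in $\psi$.

*First construction.* Let $D=\{e\in A^{\rm r}:g(\{e\})\ge M/(2k)\}$. The survivors outside $D$ are worth at most $M/2$, so $v(D)\ge M/2$. Complete $D$ to an $\alpha$-set $A$ using elements of $A^{\rm w}$. Every $k$-subset of $A$ either meets $D$ or lies in $A^{\rm w}$. Therefore
$$U_k(A)\ge\min\Big\{W,\frac M{2k}\Big\}\ge\frac W2\min\Big\{1,\frac1{kr}\Big\}.$$

*Second construction.* Put $m=\lceil1/r\rceil$ and $\tau=M/(2(\alpha/m+k))$. Remove sets $D_1,\dots,D_m$ from $A^{\rm r}$ in turn, each a maximal $\tau$-balanced subset of what remains, possibly empty. Let $Y$ be the remainder.

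Some $D_j$ has at most $\alpha/m$ elements, and no element of $Y$ can be added to it without destroying balance. By Lemma 12, any $k$ or fewer elements of $Y$ are worth at most $M/2$. Subadditivity gives $\sum_jv(D_j)\ge M/2$. So one of these sets has $v(D_j)\ge M/(2m)\ge rM/4$. Insert it by Lemma 15. Since
$$k\tau\ge\frac{M\sigma}{2(r+\sigma)}\ge\frac M4\min\Big\{1,\frac\sigma r\Big\}\ge\frac W4\min\Big\{1,\frac\sigma{r^2}\Big\},$$
the resulting set has $U_k(A)\ge\frac W8\min\{1,\sigma/r^2\}$.

The construction corresponding to the larger term in $\psi$ satisfies (5). ∎

*Proof of Theorem 2(b).* Take the classes $(1,1)$ and $(r/4,\sigma)$. Lemma 14(i) gives $M\ge1/2$. The second class has singleton groups, so $W\ge r/4$.

If $A$ has $x$ elements in the first class, then $U_\alpha(A)\le x/\alpha+r/4$. A ratio of $r$ against random failures thus forces $x\ge r\alpha/4$.

If $x<k$, then $\sigma>r/4$, so $20\psi(r)>1$ and there is nothing to prove. Otherwise Lemma 14(ii) gives $U_k(A)\le1/k+k/x$, and so
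$$\frac{U_k(A)}W\le\min\Big\{1,\ \frac4{kr}+\frac{16\sigma}{r^2}\Big\}\le20\,\psi(r).\qquad∎$$

*Proof of Corollary 3.* Since $\psi(\rho_2)\ge\rho_2$, Theorem 2(a) gives the common ratio $\rho_2/9$. By Theorem 2(b), any guaranteed common ratio $r$ satisfies $r\le20\psi(r)$. Then $r^3\le20\sigma$ or $r^2\le20/k$, so $r\le5\rho_2$. Finally, $\rho_2\ge(\sigma^{1/3})^{3/5}(k^{-1/2})^{2/5}=\alpha^{-1/5}$. ∎

## Appendix D: Proof of Theorem 5

We assemble the selection from a few sets with suitable profiles. Some come from Algorithm 1, and the others from pruning optimal selections.

**Lemma 16 (Pruning).** *If $k\le m\le\alpha$ and $0<a\le U_m^\star$, then some set $C$ with $|C|>\alpha-m$ has profile $(a,m)$.*

*Proof.* Let $A$ attain $U_m^\star$. By Lemma 9(iii), each subset $X$ of $A$ with $|X|\ge m$ has $\bar g(X)\ge a$.

Let $Z_1$ consist of the elements of $A$ with value below $a/(4k)$. Let $Z_2$ be a largest subset of $A\setminus Z_1$ with $|Z_2|<2m$ and $\bar g(Z_2)\le a|Z_2|/(4m)$. By Lemma 9(i), $\bar g(Z_1\cup Z_2)\le a/4+a/2<a$. Hence $|Z_1\cup Z_2|<m$.

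Put $C=A\setminus(Z_1\cup Z_2)$, and let $\emptyset\ne X\subseteq C$. Clearly $\bar g(X)\ge a/(4k)$. If $|X|<m$, then $\bar g(X)>a|X|/(4m)$, since otherwise $Z_2\cup X$ would contradict the choice of $Z_2$. If $|X|\ge m$, then $\bar g(X)\ge a$. ∎

Call a pair $(a,m)$ *$\theta$-safe* if
$$a\,p(n,m)\ge\rho\min\{U_n^\star,\theta\}\quad\text{for all }n\in\{k,\dots,\alpha\}.\tag{6}$$

**Lemma 17 (Descent).** *Let $\theta\ge0$ and $k\le m_0\le\alpha$. If $(\theta,m_0)$ is not $\theta$-safe, then there is a $\theta$-safe pair $(a,m)$ with $k\le m<\rho m_0$ and $0<a\le U_m^\star$.*

*Proof.* Necessarily $\theta>0$. Set $a_0=\theta$. While $(a_i,m_i)$ is not $\theta$-safe, let $m_{i+1}$ be a value of $n$ violating (6), and put $a_{i+1}=\min\{U^\star_{m_{i+1}},\theta\}$. Then
$$a_i\,p(m_{i+1},m_i)<\rho a_{i+1}\le\rho\theta.\tag{7}$$

We show by induction that every $a_j$ is at least $\rho\theta$. Suppose this holds for all $i<j$. Then (7) forces $p(m_{i+1},m_i)<1$. Hence $m_{i+1}<m_i$ and
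$$a_{i+1}>\frac{a_i}\rho\max\Big\{\frac1k,\frac{m_{i+1}}{m_i}\Big\}.$$
Multiply these inequalities, and use $m_j/m_0\ge\sigma$ and (2):
$$a_j>\theta\rho^{-j}\max\{k^{-j},\sigma\}\ge\rho\theta.$$

Thus the integers $m_i$ strictly decrease, and the process ends at a safe pair. Finally, (7) with $i=0$ gives $m_1<\rho m_0$. ∎

*Proof of Theorem 5(a).* Start with $F=\emptyset$. While $|F|<\alpha$, perform the following round.

1. Put $d=\alpha-|F|$ and $m_0=\max\{d,k\}$. Run Algorithm 1 on $V\setminus F$ with budget $d$.
2. If $(\theta_i,m_0)$ is $\theta_i$-safe for every $i$, add $H_d$ to $F$ and stop.
3. Otherwise let $i$ be the first index for which it is not, and add $H_{i-1}$ to $F$.
4. Obtain a $\theta_i$-safe pair $(a,m)$ from Lemma 17, and a set $C$ with this profile from Lemma 16. Add elements of $C\setminus F$ until $|F|=\alpha$ or $C\subseteq F$.

After item 4 we have $\alpha-|F|<m$ and $k\le m<\rho m_0$. So round $s$ has $m_0\le\rho^{s-1}\alpha$. If round $\ell$ reached item 4, we would have $k<\rho^\ell\alpha$, contrary to (2). The final set $A=F$ is therefore a union of at most $K=2\ell-1$ added parts.

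Each nonempty part has a profile that is $\theta$-safe for some $\theta\ge\operatorname{out}(A)$. For the parts added in items 2, 3, and 4, take $\theta=\theta_d$, $\theta_{i-1}$, and $\theta_i$ respectively. Safety holds by construction and Lemma 13(i). The bound $\theta\ge\operatorname{out}(A)$ follows from Lemma 13(ii).

Let $P\subseteq A$ be a pool of size $n$. It meets some part in a set $X$ with $|X|\ge n/K$. If that part has profile $(a,m)$, then Lemma 9(ii) and (6) give
$$\bar g(P)\ge\frac{\bar g(X)}K\ge\frac{a\,p(n,m)}{4K^2}\ge\frac{\rho}{4K^2}\min\{U_n^\star,\operatorname{out}(A)\}.$$
Combining this with Lemma 11,
$$U_n^\star\le U_n(A)+\min\{U_n^\star,\operatorname{out}(A)\}\le\Big(1+\frac{4K^2}\rho\Big)U_n(A).$$
This holds for every $n$. Lemma 10 gives ratio at least $1/(2+4K^2/\rho)\ge\rho/(16\ell^2)$. ∎

*Proof of Theorem 5(b).* Let $j\le\ell-1$ attain the minimum in (2). We prove the bound $9(j+1)\rho$, which we may assume is below $1$. Put
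$$q=\rho^{(j+1)/j}=\max\{\sigma^{1/j},1/k\},\qquad a_i=\rho^{i/j}.$$
Then $\sigma\le q^j\le q\le\rho$ and $qa_i=\rho a_{i+1}$. Take the classes $(a_i,q^i)$ for $i=0,\dots,j$. Any selection $A$ has $x\ge\alpha/(j+1)$ elements in some class $i$.

If $i<j$, take $n=\lceil q^{i+1}\alpha\rceil$, so that $k\le n\le2q^{i+1}\alpha\le x$. Lemma 14(i), applied to class $i+1$, gives $U_n^\star\ge a_{i+1}/2$. Lemma 14(ii) gives
$$U_n(A)\le a_i\Big(\frac1k+\frac{2n}{q^ix}\Big)\le(4j+5)\,qa_i=(4j+5)\,\rho a_{i+1}.$$
The ratio is at most $(8j+10)\rho\le9(j+1)\rho$.

If $i=j$, take $n=x$, which is at least $k$ because $\sigma<1/(j+1)$. Then $U_n(A)\le a_j=\rho$, while class $0$ gives $U_n^\star\ge1/(j+2)$. The ratio is at most $(j+2)\rho$. ∎

## Appendix E: Proof of Theorem 7

*The policy.* Run Algorithm 1 with $d=\alpha$, and put $A=H_\alpha$ and $\theta=\theta_\alpha$. If $U_n^\star\ge2\theta$, Lemmas 11 and 13 give $U_n(A)\ge U_n^\star/2$.

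By Lemma 13(i), every other $U_n^\star$ lies in $[\theta/(4\Lambda),2\theta)$. Cover this range by at most $\log_2\Lambda+4$ intervals of the form $[u,2u)$. For each interval containing some $U_n^\star$, take an optimal selection for the smallest such $n$. By Lemma 9(iii), it achieves at least half the optimum for every pool size whose optimum lies in that interval.

Together with $A$, this gives $N\le\log_2\Lambda+5$ selections. Draw one uniformly, and apply Lemma 10 with $c=2N$.

*The instance.* Let $j=\lfloor\log_4\Lambda\rfloor$, and take the classes $(2^{-i},4^{-i})$ for $i=0,\dots,j$. For $h=1,\dots,j$, put $n_h=\lceil4^{-h}\alpha\rceil$. Then $k\le n_h\le2\cdot4^{-h}\alpha\le\alpha/2$, and Lemma 14(i) gives $U^\star_{n_h}\ge2^{-h-1}$.

Fix a selection $A$. Choose $i$ so that at least half of $A$ lies in classes of index $\le i$, and at least half lies in classes of index $\ge i$.

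If $h\le i$, a pool within the classes of index $\ge i$ shows that $U_{n_h}(A)\le2^{-i}$.

If $h>i$, consider the groups that meet $A$ in classes of index $\le i$. Their total weight is at most $2^{i+1}$, and each weighs at most $1/k\le4^{-h}$. Order them by increasing weight per element of $A$. Choose the pool within the shortest initial segment that holds at least $n_h$ elements of $A$. This gives
$$U_{n_h}(A)\le2^{i+1}\frac{n_h}{\alpha/2}+4^{-h}\le9\cdot2^{i-2h}.$$

Therefore
$$\sum_{h=1}^j\frac{U_{n_h}(A)}{U^\star_{n_h}}\le\sum_{h\le i}2^{h+1-i}+\sum_{h>i}18\cdot2^{i-h}\le22.$$
Averaging over any distribution of $A$, some $h$ has expected ratio at most $22/j$. ∎

## Appendix F: Proof of Theorem 8

*The guarantee.* Let $b$ be the true type, and put $y_t=g_t(R_t)\in[0,G]$. While $\hat b=b$, the conditional mean of $y_t$ given the past is at least $u_t$. Convexity and $1-e^{-2\epsilon}\ge2\epsilon(1-\epsilon)$ then give
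$$\mathbb E\big[e^{-2\epsilon y_t/G}\mid\text{past}\big]\le1-(1-e^{-2\epsilon})\frac{u_t}G\le e^{-2\epsilon(1-\epsilon)u_t/G}.$$
So, during the phase in which $\hat b=b$, the process $e^{2\epsilon Q/G}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, $Q$ exceeds $\Delta$ in this phase with probability at most $e^{-2\epsilon\Delta/G}=\delta$. If $b=\beta$, it never does.

Outside this event, $\hat b\le b$ throughout. Lemma 9(iii) then gives $u_t\ge U^\star_{\alpha-b}(g_t)$ for all $t$. There are at most $b+1$ phases, and the increments of $Q$ in each sum to at most $\Delta+G$. Hence
$$(1-\epsilon)\sum_tu_t\le f(R_{1:T})+(b+1)(G+\Delta).$$
Inequality (4) holds on every sample path. Multiplying it by $1-\epsilon$ and substituting gives (3).

*Tightness of $1/2$.* Let $V_1$ have $2\alpha$ elements, each covering its own item of unit weight. A deterministic online policy selects some $A_1$. Fix a $k$-subset $R$ of $A_1$, and let $V_2$ consist of $\alpha$ elements that each cover exactly the items of $R$.

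An attacker who leaves $R$ holds the policy to value $k$. A defender who knows the instance avoids $R$ at the first step and obtains $2k$. Repeating this construction on fresh items, along the resulting play, gives ratio $1/2$ for every even $T$, with $G=k$ and $f_\beta^\star=kT$. ∎
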